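# Range-Only SLAM without a Measurement Model: A Spectral Approach from Repeated Readings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a spectral algorithm for range-only simultaneous localization and mapping (SLAM) with unknown sensors. Each landmark produces a random reading whose distribution depends on range in an unknown way, possibly non-monotone and different for each landmark. There is no odometry, and no position is known. We assume known correspondences, robot positions with a density bounded above and below on a connected Lipschitz region of $\mathbb R^d$, $d\ge2$, and two conditionally independent readings of each landmark at every stop.

The algorithm consistently recovers $d+2$ generically placed landmarks, four in the plane, up to similarity. It needs only that squared range can be approximated by expected values of functions of the reading. If an exact calibration of bounded norm exists, the error after $T$ independent stops is $O(T^{-1/4})$. For this class of sensors, $d+1$ landmarks do not suffice, one reading does not suffice, and the exponent $1/4$ cannot be improved. If the sensors are injective on distributions, then they and the distribution of the robot's position are identifiable too. The key is a spectral gap theorem for sums of functions of ranges.

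## 1 Introduction

A robot moves among fixed landmarks and receives from each a signal that depends on its distance. Range-only SLAM asks for the positions of the landmarks and of the robot. Boots and Gordon [1] showed that no local search is needed when the signals are the ranges themselves. The planar matrix of squared ranges has rank at most four, and a singular value decomposition followed by a metric upgrade gives the map.

Their method comes from spectral system identification, whose aim is to learn the measurement model together with the state. Yet it requires the main part of that model in advance: the rule that converts a reading into a distance. For signal strength, packet counts or light intensity, both this rule and the noise are unknown. Calibration ordinarily requires known positions, and finding positions requires calibration.

We show that the factorization itself supplies the calibration. Squared ranges to four planar landmarks satisfy an affine identity. We prove that, generically, no other functions of these ranges satisfy one, and that this uniqueness is stable. The correct interpretation of the sensors is therefore an eigenvector.

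Our guarantees assume a generic map, a robot that samples a region, and two independent looks at the landmarks from each stop. Section 3 makes these conditions precise. We obtain four results.

1. **Learning.** Three eigenproblems recover $d+2$ landmarks up to similarity and give an asymptotically unbiased localization rule. This holds for all *informative* sensors, meaning those for which squared range is a limit of expected values of functions of the reading.
2. **Optimality.** With independent stops and an exact calibration of bounded norm, the error is $O(T^{-1/4})$. In this class the rate, the number of landmarks and the number of looks are all best possible.
3. **System identification.** If the sensors are injective on distributions, the data also determine the sensors and the distribution of the robot's position.
4. **Coarse sensors.** If the number of readings per stop grows, however slowly, it is enough that different ranges give different distributions of readings. This includes one-bit detectors.

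Section 2 reviews earlier work, Section 3 develops the algorithm, and Section 4 gives the lower bounds. Proofs are in the Appendix.

## 2 Background

We draw on three lines of work: spectral factorization, mapping with unknown responses, and additive relations among functions.

### 2.1 Factorization and Spectral Learning

Algebraic recovery of two point sets from the distances between them goes back to Schönemann [2]. The metric upgrade in [1] fits a quadratic surface to the learned coordinates of at least nine landmarks. We borrow this idea and apply it to the robot's coordinates, which we know only through noisy readings with unknown gains and offsets.

Kernel spectral methods learn nonparametric observation models [3, 4]. They yield a predictive state or finitely many latent classes, and do not recover Euclidean positions.

### 2.2 Mapping with Unknown Responses

Practical systems fit latent variable models [5] or parametric path-loss laws [6] by nonconvex search. The calibration-free method of [7] assumes that the landmarks and the distribution of positions are known.

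Ordinal embedding and unfolding provide uniqueness theorems for exact distance comparisons as the landmarks become dense [8, 9]. Recent work recovers distances on manifolds from noisy pairwise observations with an unknown response [10, 11]. That geometry is more general than ours, but the response is monotone and common to all pairs, and each point is measured against a growing number of others. We know of no earlier guarantee for a fixed number of unknown landmarks, each with its own unknown, nonparametric, noisy response.

### 2.3 Additive Relations

Smallest additive principal components find transformations of observed variables that nearly sum to zero [12, 13]. Our first eigenproblem is a variant, with the noise removed by the classical device of correlating repeated measurements. Lyu and Fu [14] use additive identities to remove invertible distortions from noiseless linear mixtures. Their theorem needs enough freely varying latent coordinates and does not cover four ranges in the plane.

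In web geometry such identities are called abelian relations, and we use Abel's method of elimination [15]. Closedness of sums of ridge functions, a relative of our gap theorem, arises in tomography [16]. Our compactness argument follows the usual derivation of Korn's inequality from Nečas's inequality [17].

## 3 Sensor Discovery and Spectral SLAM

Fix $d\ge2$. A *scene* consists of:

- a bounded connected open set $\Omega\subset\mathbb R^d$ with Lipschitz boundary, and a distribution $\mu$ on $\Omega$ whose density is bounded above and away from zero;
- a *map* of distinct landmarks $m_1,\dots,m_N\in\mathbb R^d$, with squared ranges $s_n(x)=|x-m_n|^2$;
- *sensors* $K_1,\dots,K_N$, which are Markov kernels from squared range to standard Borel spaces of readings.

A *look* from $x$ is a vector $y$ of independent readings $y_n\sim K_n(\cdot\mid s_n(x))$. At a *stop*, the robot has position $x\sim\mu$ and records two looks $y,y'$, independent given $x$. The learner knows only $d$ and the readings. Since the sensors can absorb a change of scale, the map can be found at best up to similarity.

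Write $K_nh=\mathbb E[h(y_n)\mid x]$. Norms of functions are taken in $L^2(\mu)$, and $\|u\|^2=\sum_n\|u_n\|^2$ for tuples.

A sensor is **informative** if $s_n$ is an $L^2(\mu)$ limit of functions $K_nh$ with $h$ bounded. It is **injective** if different distributions on $s_n(\overline\Omega)$ give different distributions of readings. In the latter case the $K_nh$ are dense among square-integrable functions of $s_n$, because a function orthogonal to all of them defines a signed measure that the sensor sends to zero. So injective sensors are informative.

For example, $y=F(f(s)+e)$ is injective whenever $F$ and $f$ are one-to-one Borel maps and the independent noise $e$ has a nowhere vanishing characteristic function. So is a Poisson count whose rate is a one-to-one function of range.

We take $N=d+2$ unless stated otherwise.

### 3.1 Calibration as an Eigenproblem

Choose $a\ne0$ with $\sum_n a_n=0$ and $\sum_n a_nm_n=0$. Expanding the squares, as in [1], shows that $\sum_n a_ns_n$ is constant. Hence

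$$U_n=a_n(s_n-\mathbb Es_n)\qquad\text{satisfy}\qquad\sum_nU_n=0.\tag{1}$$

Scale $a$ so that $\|U\|=1$. Call a point of $\overline\Omega$ *extreme* for a landmark if it is a nearest or a farthest point to it. The map is **generic** if:

- **(G1)** every $d+1$ landmarks are affinely independent;
- **(G2)** $\sum_na_nm_nm_n^\top$ is not a multiple of the identity;
- **(G3)** no point is extreme for two landmarks and also collinear with those two.

Under (G1), $a$ is unique up to sign and has no zero entry. For every $\Omega$, almost every map is generic (Appendix A.1). In the plane, (G2) can fail only when one landmark is the orthocenter of the other three.

A tuple $u$ is *radial* if each $u_n\in L^2(\mu)$ is a function of $s_n$, and *centered* if each $u_n$ has mean zero. A radial tuple with $\sum_nu_n=0$ is a *relation*.

**Theorem 1 (Spectral gap).** *For a generic map there is $\gamma>0$ such that every centered radial tuple satisfies*

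$$\Big\|\sum_nu_n\Big\|^2\ \ge\ \gamma\,\min_{t\in\mathbb R}\|u-tU\|^2.$$

*A single $\gamma$ works for all maps in a neighborhood of the given one.*

No smoothness or monotonicity is assumed of $u$. This is what lets the theorem handle unknown sensors.

To use it, choose measurable feature maps $\phi_n$ from readings to the unit balls of separable Hilbert spaces, and stack them into $\phi(y)$. The features are *universal* if the functions $\langle w_n,\phi_n\rangle$ are dense in $L^2(P)$ for every distribution $P$. Gaussian kernel features on a Euclidean space are an example.

For weights $w$, let $u^w_n$ be $K_n\langle w_n,\phi_n\rangle$ minus its mean. Let $\Sigma=\operatorname{Cov}(\phi(y),\phi(y'))$, and let $D$ be its block diagonal part. Independence of the looks gives

$$w^\top\Sigma w=\Big\|\sum_nu_n^w\Big\|^2,\qquad w^\top Dw=\|u^w\|^2.\tag{2}$$

Both forms are observable, whatever the noise. By Theorem 1, making their ratio small forces $u^w$ toward a multiple of $U$.

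### 3.2 Recovering Positions

Calibration gives each squared range only up to a gain and an offset. A quadratic identity resolves these. Write $\bar v$ for the first $d+1$ entries of $v$, and $^+$ for the pseudoinverse.

**Lemma 2 (Metric upgrade).** *Assume (G1). Up to scale, exactly one nonzero $\theta^*=(B,b,b_0)$ with $B$ symmetric satisfies $\bar U^\top B\bar U+b^\top\bar U+b_0=0$ on $\Omega$. For a suitable sign, $B$ is positive semidefinite with null space spanned by $\bar a$. Put $\Lambda=\operatorname{diag}(\bar a)$. Then:*

1. *$(\Lambda B\Lambda)^+$ is a positive multiple of the Gram matrix of $m_1,\dots,m_{d+1}$ about their centroid;*
2. *relative to these landmarks, $m_{d+2}$ has barycentric coordinates $\bar a/(\mathbf 1^\top\bar a)$;*
3. *the point $x$ has barycentric coordinates $\Lambda(2B\bar U(x)+b)/(\bar a^\top b)$.*

Squaring a noisy estimate of $U_n$ would introduce bias, but (1) lets us avoid squares. For $\theta=(B,b,b_0)$, let $R_\theta[v]$ be the polynomial $\bar v^\top B\bar v+b^\top\bar v+b_0$ with each $v_n^2$ replaced by $-v_n\sum_{k\ne n}v_k$, where $k$ runs up to $N$. This replacement does not change the value at $U$. The new polynomial is affine in each variable, so

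$$\mathbb E\big[R_\theta[h_1(y_1),\dots,h_N(y_N)]\ \big|\ x\big]=R_\theta[K_1h_1,\dots,K_Nh_N].\tag{3}$$

### 3.3 A Self-Calibrating SLAM Algorithm

Put $z=(1,\phi(y))$ and $z'=(1,\phi(y'))$. Let $\widehat{\mathbb E}$ denote the average over stops.

> **Algorithm 1.**
> **In:** $T$ pairs of looks, features $\phi$, and $\lambda>0$.
> **Out:** a map $\hat m$ and a localization rule $\hat x(y)$.
>
> 1. Form the symmetrized empirical cross-covariance $\hat\Sigma$ of $\phi(y)$ and $\phi(y')$, and its block diagonal part $\hat D$.
> 2. Let $\hat w$ maximize $w^\top\hat Dw\,/\,w^\top(\hat\Sigma+2\lambda I)w$, scaled so that $\hat w^\top\hat D\hat w=1$. Put $h_n=\langle\hat w_n,\phi_n-\widehat{\mathbb E}\phi_n(y_n)\rangle$.
> 3. Let $\hat\theta=(\hat B,\hat b,\hat b_0)$ be the bottom unit right singular vector of $\hat{\mathcal L}:\theta\mapsto\widehat{\mathbb E}\big[R_\theta[h(y)]\,z'\otimes z'\big]$, with $\operatorname{tr}\hat B\ge0$.
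> 4. Let $\hat a$ be the bottom eigenvector of $\hat B$, and set its eigenvalue to zero. Apply the formulas of Lemma 2, with $\hat a$ for $\bar a$ and $\bar h(y)$ for $\bar U(x)$.

For fixed $d$, the cost is $O(Tp^2+p^3)$ with $p$ features per landmark, or $O(T^3)$ with kernels. We measure error by

$$\mathrm{err}=\inf_S\Big(\max_n|S\hat m_n-m_n|+\big\|\,\mathbb E[S\hat x(y)\mid x]-x\,\big\|\Big),$$

where $S$ ranges over similarities and $y$ is a fresh look. The second term is the bias of localization. Its variance cannot vanish in general, since a position is seen through only finitely many noisy readings.

**Consistency and rates.** The sensors enter the analysis through one function,

$$A(\lambda)=\min_w\ \|u^w-U\|^2+\lambda\|w\|^2.$$

It measures how well someone who *knew* the scene could calibrate the sensors. The data enter through the empirical version $\hat\Gamma$ of $\Gamma=\mathbb E[z\otimes z\otimes z'\otimes z']$. Tensor norms are Hilbert–Schmidt.

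**Theorem 3 (Error bound).** *For a generic map there are $c,C>0$, depending only on $\Omega$, $\mu$ and the map, and locally uniform in the map, such that the following holds for all sensors and features. Let $\lambda_0\in(0,1]$ satisfy $A(\lambda_0)\le c$. If $\|\hat\Gamma-\Gamma\|\le\lambda/(2N)$ and $\sqrt{A(\lambda)}\le c\lambda_0$, then*

$$\mathrm{err}\le C\sqrt{A(\lambda)}/\lambda_0.$$

For independent stops, the condition on $\hat\Gamma$ holds with probability at least $1-\delta$ when

$$\lambda=2N(N+1)^2\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt T.\tag{4}$$

This choice requires no knowledge of the scene. Call the sensors **$W$-calibrable** if $U=u^w$ for some $\|w\|\le W$.

**Corollary 4.** *Assume a generic map and independent stops, and use (4).*

*(a) If the sensors are informative, the features are universal and $\delta=T^{-2}$, then $\mathrm{err}\to0$ almost surely.*

*(b) If the sensors are $W$-calibrable, then with probability at least $1-\delta$,*

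$$\mathrm{err}\le CW^3\big(\log(e/\delta)/T\big)^{1/4}\qquad\text{whenever }T\ge CW^{12}\log(e/\delta).$$

*Here $C$ is independent of the sensors and features.*

*(c) If in addition the features are finite-dimensional, the bound in (b) improves to $C'\sqrt{\log(e/\delta)/T}$, where $C'$ also depends on the sensors and features.*

### 3.4 Extensions: Imperfect Data, System Identification, and Coarse Sensors

**More landmarks and imperfect data.** For $N>d+2$, run the algorithm on each set $\{1,\dots,d+1,n\}$. If these sets are generic, we obtain every landmark in one barycentric frame.

Theorem 3 uses only the accuracy of $\hat\Gamma$, so it applies to any dependent trajectory for which that accuracy can be bounded. Corrupting a fraction $\varepsilon$ of the stops changes $\hat\Gamma$ by at most $2(N+1)^2\varepsilon$.

**System identification.** For injective sensors, the whole scene is determined.

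**Theorem 5.** *Suppose two scenes have generic maps, injective sensors and the same distribution of $(y,y')$. Then a similarity $S$ carries the first map and position distribution to the second. For $\mu$-almost every $x$, each sensor has the same distribution at $x$ in the first scene as at $Sx$ in the second.*

If readings at different stops are independent given the positions, the joint law of successive readings also determines that of successive positions. The motion model of a stationary Markov trajectory is therefore identifiable.

**Coarse sensors.** A one-bit sensor is usually not informative, but repetition helps. Let each look contain $k$ independent readings $y_n^1,\dots,y_n^k$ of each landmark, and use the features

$$\bigoplus_{j=1}^k2^{-j/2}\,\phi_n(y_n^1)\otimes\dots\otimes\phi_n(y_n^j).$$

**Corollary 6.** *Assume a generic map and independent stops, and use (4).*

*(a) Suppose each sensor has different distributions at different ranges, the $\phi_n$ are universal, and $\delta=T^{-2}$. If $k\to\infty$ with $T$, then $\mathrm{err}\to0$ almost surely.*

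*(b) Suppose $y_n\in\{0,1\}$ has mean $p_n(s_n)$, where the unknown $p_n$ is analytic with nonzero derivative on a neighborhood of $s_n(\overline\Omega)$. With $\phi_n(y)=y$, error $\varepsilon$ is achieved with probability $1-\delta$ using $k=O(\log(1/\varepsilon))$ and $T=\varepsilon^{-O(1)}\log(e/\delta)$. The constants depend on the scene.*

## 4 Lower Bounds

The limits of Corollary 4 already appear for very simple sensors. Call a sensor *simple* if it has at most four outputs and some function of its output has conditional mean exactly $s_n$. Simple sensors are informative, and are calibrable with indicator features.

**Theorem 7.** *Fix $\Omega$. All scenes below have simple sensors.*

*(a) **$d+1$ landmarks are not enough.** Let $m$ consist of $d+1$ affinely independent landmarks. For every $\tilde m$ sufficiently close to $m$, there are scenes with maps $m$ and $\tilde m$ and the same distribution of $(y,y')$.*

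*(b) **One look is not enough.** For any $N$ and any two maps differing only in their first landmark, there are scenes with these maps and the same distribution of $y$.*

*(c) **The exponent $1/4$ is optimal.** For every generic map $m$ there are $\mu$, $W$ and $c>0$ with the following property. For all large $T$, there are two $W$-calibrable scenes with position distribution $\mu$ and maps within $O(T^{-1/4})$ of $m$. In one of the two, any estimator based on $T$ independent stops has map error at least $cT^{-1/4}$ with probability at least $1/3$.*

Part (c) is compatible with Corollary 4(c), whose constant is not uniform over sensors. Its proof cancels the first-order effect of moving a landmark by changing that landmark's sensor. A similar cancellation gives the same exponent in finite mixture models [18].

## 5 Conclusion

The low-rank structure of squared ranges is rigid enough to calibrate the sensors that measure it. For generic maps and informative sensors, two looks at $d+2$ landmarks from each of many stops determine the map up to similarity, and a spectral algorithm finds it. For sensors with a calibration of bounded norm, its rate is optimal.

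The analysis requires responses that depend on range alone and noise that is independent between looks. It therefore excludes persistent, location-dependent shadowing. The gap $\gamma$ comes from compactness and is not explicit, and we have not tested the algorithm on robot data.

## Appendix

### A.1 Almost Every Map Is Generic

This is clear for (G1). For (G2), put $m_N$ at the origin, and let $\beta_n$ be the barycentric coordinates relative to the other landmarks. Then $(\sum_ka_km_km_k^\top)\nabla\beta_n=a_nm_n$. So (G2) can fail only if $m_N$ lies on every altitude of their simplex.

For (G3), the least and greatest distances from a point to $\overline\Omega$ are Lipschitz functions, hence differentiable almost everywhere. Thus almost every $m_n$ lies off $\partial\Omega$ and has unique nearest and farthest points. An extreme point other than $m_n$ forbids only one line of positions for another landmark. The point $m_n\in\Omega$ is extreme for no other landmark.

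### A.2 Uniqueness of the Relation

We show that every centered relation is a multiple of $U$.

**Elimination.** Let $\mathcal I$ be a set of $L+1\ge2$ indices. Let $O$ be a bounded open set on whose closure the vectors $x-m_k$, $k\in\mathcal I$, are pairwise linearly independent. Fix $n\in\mathcal I$. For each other $k\in\mathcal I$, choose a smooth vector field $Z_k$ with $Z_ks_k=0$ and $Z_ks_n=1$. Let $P_n$ be the product of these $L$ operators. The chain rule gives

$$P_n\sum_{k\in\mathcal I}g_k(s_k)=g_n^{(L)}(s_n)+\sum_{k\in\mathcal I}\sum_{i<L}c_{nki}\,g_k^{(i)}(s_k),\tag{5}$$

with coefficients smooth in $x$ and in the landmarks. Since the $s_k$ are submersions on $O$, this also holds for locally square-integrable $g_k$, in the sense of distributions.

We use two further consequences of the chain rule. First, $g^{(i)}(s_k)$ is obtained from $g(s_k)$ by applying $|\nabla s_k|^{-2}\nabla s_k\cdot\nabla$ exactly $i$ times. Second, every derivative of $g(s_k)$ of order at most $L$ is a smooth combination of the $g^{(i)}(s_k)$ with $i\le L$.

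**Local relations form a finite-dimensional space.** Take all $N$ indices. Let $O$ be a ball whose closure lies in $\Omega$ and meets no line through two landmarks. For a relation, the left side of (5) vanishes. If all $g_k(s_k)$ lie in $H^r_{\rm loc}(O)$, then (5) puts their derivatives of order $L$ in $H^{r-L+1}_{\rm loc}(O)$. So they lie in $H^{r+1}_{\rm loc}(O)$, and by induction they are smooth.

By (5) again, the vector $(g_k^{(i)}(s_k))_{k,\,i<L}$ satisfies a homogeneous linear differential equation along every segment in $O$. Its value at the center therefore determines it. Hence the space $\mathcal R$ of smooth relations on $O$ is finite-dimensional.

**Local relations are polynomial.** The Laplacian preserves radial functions:

$$\Delta\,g(s_n)=4s_ng''(s_n)+2d\,g'(s_n).$$

So it acts on $\mathcal R$, where it satisfies a polynomial equation. Each $g_n$ therefore solves a linear differential equation with polynomial coefficients whose only finite singular point is $0$. It extends analytically to $(0,\infty)$.

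By analytic continuation, the relation holds on $\mathbb R^d$ minus the landmarks. The identity $u_n=-\sum_{k\ne n}u_k$ then extends $u_n=g_n(s_n)$ analytically across $m_n$. In particular, $g_n$ is a power series near $0$. Note also that

$$\Delta s_n^j=2j(2j+d-2)\,s_n^{j-1}.\tag{6}$$

Suppose $\Delta$ has an eigenvalue $\zeta^2\ne0$ on the complexification of $\mathcal R$. By (6), an analytic radial eigenfunction is determined by its value at the center. The eigenvector thus has components

$$u_n(x)=c_n\int_{|\omega|=1}e^{\zeta\omega\cdot(x-m_n)}\,d\omega .$$

Differentiating $\sum_nu_n=0$ at $x=0$ shows that $\sum_nc_ne^{-\zeta\omega\cdot m_n}$ is orthogonal to all polynomials on the sphere. So it vanishes there.

Choose a plane through the origin onto which the landmarks have distinct projections $q_n$, and identify it with $\mathbb C$. For $|\tau|=1$, and hence for all complex $\tau\ne0$,

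$$\sum_nc_n\exp\!\big(-\zeta(\tau\overline{q_n}+q_n/\tau)/2\big)=0.$$

Let $\tau\to\infty$ along a ray on which the numbers $\operatorname{Re}(\zeta\tau\overline{q_n})$ are distinct. The terms have distinct exponential rates, so every $c_n$ is zero, a contradiction. Thus $\Delta$ is nilpotent on $\mathcal R$, and (6) shows that each $g_n$ is a polynomial.

**Local relations are affine.** A sum $\sum_nc_ns_n$ is constant exactly when $\sum_n c_n=0$ and $\sum_n c_nm_n=0$, that is, when $c$ is a multiple of $a$.

Suppose some $g_n$ has degree at least two. Applying a power of $\Delta$ gives a relation of maximal degree exactly two. Applying $\Delta$ once more shows that its quadratic coefficients form a nonzero multiple of $a$. Hence $\sum_na_ns_n^2$ lies in the span of $1,x_1,\dots,x_d,|x|^2$. Modulo that span, direct expansion gives

$$\sum_na_ns_n^2\equiv4\,x^\top\Big(\sum_na_nm_nm_n^\top\Big)x,$$

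which contradicts (G2).

**From balls to $\Omega$.** Let $I_n$ be the interior of the interval $s_n(\overline\Omega)$. Each value in $I_n$ is attained in $\Omega$ on a relatively open piece of a sphere, and so at a point off all lines through two landmarks. Therefore $g_n$ is locally affine on $I_n$, hence affine. The slopes form a multiple of $a$, and centering fixes the intercepts. ∎

### A.3 The Spectral Gap

We prove Theorem 1 using Nečas's inequality [17]: on a bounded Lipschitz domain $O$, for each $L\ge1$ and $u\in L^2(O)$,

$$\|u\|_{L^2(O)}\le C_{O,L}\sum_{|\alpha|\le L}\|\partial^\alpha u\|_{H^{-L}(O)}.\tag{7}$$

The $L^2$ norms for $\mu$ and for Lebesgue measure on $\Omega$ are equivalent.

If the theorem fails, there are maps $m^j\to m$ and centered tuples $u^j=(g_n^j(s_n^j))_n$ with

$$\|u^j\|=1,\qquad u^j\perp U^j,\qquad\Big\|\sum_nu_n^j\Big\|\to0.$$

On each compact subset of $I_n$, the densities of $s_n^j$ are bounded above and below, uniformly for large $j$. Along a subsequence, $g_n^j$ therefore converges weakly in $L^2_{\rm loc}(I_n)$ to some $g_n$. Integrating against test functions in polar coordinates gives $u_n^j\rightharpoonup g_n(s_n)$. The limit is a centered relation orthogonal to $U$, so it is zero by A.2. We show that the convergence is strong, which is a contradiction.

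*Claim.* Let $O\subset\Omega$ be a Lipschitz domain, with $O$ and $\mathcal I$ as in (5). If $\sum_{k\in\mathcal I}u_k^j\to0$ in $L^2(O)$, then each summand does.

Indeed, $L^2(O)$ embeds compactly in $H^{-1}(O)$, so $u_k^j\to0$ in $H^{-1}(O)$. Thus $(g_k^j)^{(i)}(s_k^j)\to0$ in $H^{-L}(O)$ for $i<L$. For large $j$, identity (5) holds for $m^j$ with uniformly smooth coefficients, and gives the same conclusion for $i=L$. All derivatives of $u_k^j$ of order at most $L$ therefore tend to zero in $H^{-L}(O)$. Now (7) proves the claim.

Apply the claim first with all indices, on small balls off the lines through two landmarks. Every value of $I_n$ is attained at the center of such a ball. So $g_n^j\to0$ strongly in $L^2_{\rm loc}(I_n)$.

Next take any $x_0\in\overline\Omega$, and let $\mathcal I$ index the landmarks for which it is extreme. For $k\notin\mathcal I$ we have $s_k(x_0)\in I_k$, so $u_k^j\to0$ in $L^2$ near $x_0$. The same then holds for $\sum_{k\in\mathcal I}u_k^j$. If $|\mathcal I|\le1$, all components tend to zero near $x_0$. Otherwise (G3) lets us apply the claim on a small Lipschitz relative neighborhood of $x_0$, with the same conclusion.

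Finitely many such neighborhoods cover $\overline\Omega$, so $\|u^j\|\to0$. ∎

### A.4 The Metric Upgrade

We prove Lemma 2. Put the origin at the centroid of $m_1,\dots,m_{d+1}$. Let $M$ have these landmarks as rows, and set $G=MM^\top$ and $\sigma=(|m_n|^2)_{n\le d+1}$. Then

$$\bar s-\sigma=|x|^2\mathbf 1-2Mx,\qquad \mathbf 1^\top M=0,\qquad G^+\mathbf 1=0,\qquad M^\top G^+M=I.$$

Define

$$Q(v)=\tfrac14(v-\sigma)^\top G^+(v-\sigma)-\tfrac1{d+1}\mathbf 1^\top(v-\sigma).\tag{8}$$

In the affine coordinates $(x,t)$ given by $v-\sigma=t\mathbf 1-2Mx$, this polynomial is $|x|^2-t$. So a polynomial vanishes on $\bar s(\Omega)$ exactly when it is divisible by $Q$.

Substituting $\bar s=\Lambda^{-1}\bar U+\mathbb E\bar s$ proves uniqueness of $\theta^*$. Up to scale, $B=\frac14\Lambda^{-1}G^+\Lambda^{-1}$, which gives the null space and item 1. Item 2 restates the definition of $a$. Finally,

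$$\Lambda(2B\bar U+b)=\nabla Q(\bar s)=-\Big(G^+Mx+\tfrac1{d+1}\mathbf 1\Big)=:-\beta.$$

Since $\mathbf 1^\top\beta=1$ and $M^\top\beta=x$, the vector $\beta$ holds the barycentric coordinates of $x$. Summing entries gives $\bar a^\top b=-1$ at this scale, and item 3 follows. ∎

### A.5 Sample Complexity

**Proof of Theorem 3.** Write $A=A(\lambda)$, and take $c\le1/4$, so that $A\le1/16$. Since $\|u^w\|\le\|w\|$, we have

$$A\ge\min_t\big((1-t)^2+\lambda t^2\big)=\lambda/(1+\lambda).$$

Hence $\lambda\le2A$. The means and cross-moments of the features are blocks of $\Gamma$. The hypothesis on $\hat\Gamma$ therefore gives $\|\hat\Sigma-\Sigma\|\le(2+2\sqrt N)\lambda/(2N)\le\lambda$, and likewise $\|\hat D-D\|\le\lambda$.

*Calibration.* Let $w$ attain $A$. By (1) and (2),

$$w^\top(\hat\Sigma+2\lambda I)w\le N\|u^w-U\|^2+3\lambda\|w\|^2\le NA,$$

$$w^\top\hat Dw\ge(1-\sqrt A)^2-A\ge\tfrac12.$$

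Put $\hat u=u^{\hat w}$, $r=\|\sum_n\hat u_n\|$ and $\rho=\hat w^\top(\hat\Sigma+2\lambda I)\hat w$. Optimality of $\hat w$ gives

$$r^2+\lambda\|\hat w\|^2\le\rho\le2NA.\tag{9}$$

It follows that $\big|\|\hat u\|^2-1\big|\le\lambda\|\hat w\|^2\le2NA$. By Theorem 1, the component of $\hat u$ orthogonal to $U$ has norm at most $r/\sqrt\gamma$. Changing the sign of $a$ if necessary, we get $\|\hat u-U\|\le C(r+A)$.

The tuple $v=(K_nh_n)_n$ differs from $\hat u$ only through empirical centering, by at most $\lambda\|\hat w\|\le CA$. Thus

$$\|v-U\|\le C(r+A).\tag{10}$$

*Perturbation of the quadric.* Define $\mathcal L\theta=\mathbb E[R_\theta[U]\,z'\otimes z']$, and normalize $|\theta^*|=1$. Then $\mathcal L\theta^*=0$.

For $|\theta|=1$, we can write $R_\theta[h(y)]=\langle H_\theta,z\otimes z\rangle$ with $\|H_\theta\|\le C(1+\|\hat w\|^2)$. Replacing $\hat\Gamma$ by $\Gamma$ therefore changes $\hat{\mathcal L}\theta$ by at most $C\lambda(1+\|\hat w\|^2)\le CA$. By (3) and independence of the looks, the result is $\mathbb E[R_\theta[v]\,z'\otimes z']$.

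Cauchy–Schwarz gives $\|R_\theta[v]-R_\theta[U]\|_{L^1}\le C\|v-U\|$, and $z'$ is bounded. Hence

$$\|\hat{\mathcal L}-\mathcal L\|\le C(r+A).\tag{11}$$

These bounds are deterministic, so reusing the data in step 3 causes no difficulty.

*Conditioning of the quadric.* Let $w^0$ attain $A(\lambda_0)$, and put $h_n^0=\langle w_n^0,\phi_n-\mathbb E\phi_n\rangle$. Then $\|u^{w^0}-U\|\le\sqrt c$ and $\|w^0\|^2\le c/\lambda_0$.

For a unit $\theta\perp\theta^*$, write $R_\theta[h^0(y')]=\langle H_\theta^0,z'\otimes z'\rangle$, where $\|H_\theta^0\|\le C/\lambda_0$. The function $R_\theta[U]$ is uniformly bounded, and by Lemma 2 its $L^2$ norm is bounded below. If $c$ is small enough,

$$\langle\mathcal L\theta,H_\theta^0\rangle=\mathbb E\big[R_\theta[U]\,R_\theta[u^{w^0}]\big]\ge\|R_\theta[U]\|^2-C\sqrt c\ge1/C.$$

So $\|\mathcal L\theta\|\ge\lambda_0/C$ for all such $\theta$. On the other hand, minimality of $\hat\theta$ gives $\|\mathcal L\hat\theta\|\le2\|\hat{\mathcal L}-\mathcal L\|$. By (11),

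$$|\hat\theta-\theta^*|\le C(r+A)/\lambda_0.$$

The trace condition selects the correct sign, because the right side is at most a constant times $c$ and $\operatorname{tr}B>0$.

*Reading off the map.* The zero eigenvalue of $B$ is simple. The entries of $\bar a$ and the numbers $\mathbf 1^\top\bar a$ and $\bar a^\top b$ are nonzero. So the Gram matrix and barycentric coefficients in step 4 are smooth functions of $\hat\theta$ near $\theta^*$.

The estimated and true Gram matrices both have null space $\mathbb R\mathbf 1$ and are positive definite on its complement. After rescaling, their square roots are therefore close. Together with (10), this gives

$$\mathrm{err}\le C(r+A)/\lambda_0.\tag{12}$$

By (9), $r\le\sqrt{2NA}$, which proves the bound. The constants are locally uniform in the map by Theorem 1 and continuity. ∎

**Proof of Corollary 4.** Each summand of $\hat\Gamma$ has norm at most $(N+1)^2$, so $\mathbb E\|\hat\Gamma-\Gamma\|\le(N+1)^2/\sqrt T$. McDiarmid's inequality then justifies (4).

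(a) Conditional expectation and centering are $L^2$ contractions. With informative sensors and universal features, $U$ thus lies in the closure of the $u^w$. So $A(\lambda)\to0$ as $\lambda\to0$. Apply Theorem 3 and Borel–Cantelli.

(b) Here $A(\lambda)\le W^2\lambda$ and $W\ge1$. Take $\lambda_0=c/W^2$.

(c) By (9), $\|\hat w\|=O(1)$ and $\rho=O(\lambda)$. The eigenvector equation $(\hat\Sigma+2\lambda I)\hat w=\rho\hat D\hat w$ then gives $\|\Sigma\hat w\|=O(\lambda)$. If $\sigma_+$ is the least positive eigenvalue of $\Sigma$, then $r^2=\hat w^\top\Sigma\hat w\le\|\Sigma\hat w\|^2/\sigma_+$. So (12) is $O(\lambda)$. ∎

**Proof of Corollary 6.** Put $\psi_n(s)=\mathbb E[\phi_n(y_n)\mid s_n=s]$. With $k$ readings, the functions $u_n^w$ include all centered polynomials of degree at most $k$ in the coordinates of $\psi_n$. The corresponding $A_k(\lambda)$ is nonincreasing in $k$.

(a) Universal features distinguish distributions, so $\psi_n$ is one-to-one. Its countably many bounded coordinates therefore generate the Borel sets of the range interval, and polynomials in them are dense in $L^2$. Thus $A_k(\lambda)\to0$ as $k\to\infty$ and $\lambda\to0$. One $\lambda_0$ serves for all large $k$, and Theorem 3 applies.

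(b) Now $\psi_n=p_n$, whose inverse is analytic near a compact interval. By Bernstein's approximation theorem, polynomials of degree $j$ approximate this inverse within $Ce^{-c_1j}$. They are uniformly bounded on that interval, so their coefficients are at most $e^{Cj}$. Hence $A_k(\lambda)\le Ce^{-2c_1j}+\lambda e^{C'j}$ for all $1\le j\le k$. A fixed $j$ supplies $\lambda_0$. Taking $j=k$ of order $\log(1/\varepsilon)$, and $\lambda$ at most a suitable power of $\varepsilon$, finishes the proof. ∎

### A.6 Identifying the Scene

We prove Theorem 5, marking the second scene with tildes. For bounded $h,g$ and all $n,k$, including $n=k$,

$$\langle K_nh,K_kg\rangle=\mathbb E[h(y_n)g(y_k')]=\langle\tilde K_nh,\tilde K_kg\rangle.$$

By injectivity, $K_nh\mapsto\tilde K_nh$ extends to a unitary map $J_n$ between the square-integrable functions of $s_n$ and of $\tilde s_n$. These maps fix $1$ and preserve inner products between different landmarks. So $(J_nU_n)_n$ is a centered relation of norm one. By Theorem 1 it equals $\tilde U$, after choosing the sign of $\tilde a$.

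For $k\ne n$ and bounded $f$, the moment $\mathbb E[h(y_n)g(y_n')f(y_k)]$ also agrees in the two scenes. Let $K_kf\to U_k$, so that $\tilde K_kf\to\tilde U_k$, and sum over $k\ne n$. By (1),

$$\langle K_nh,\,U_nK_ng\rangle=\langle\tilde K_nh,\,\tilde U_n\tilde K_ng\rangle.$$

Since $U_n$ and $\tilde U_n$ are bounded, density gives $J_n(U_nF)=\tilde U_nJ_nF$ for all $F$. Starting from $F=1$, we obtain $J_n(U_n^j)=\tilde U_n^j$ for every $j$. Thus $\mathbb E[h(y_n)U_n^j]=\mathbb E[h(y_n)\tilde U_n^j]$, and the pairs $(y_n,U_n)$ and $(y_n,\tilde U_n)$ have the same law. The two sensors therefore agree almost everywhere when parametrized by this variable.

A product of injective sensors is injective. To see this, suppose a signed measure annihilates every product $\prod_nK_nh_n$. Injectivity of the first sensor lets us replace the first factor by any indicator. Repeating this for each factor shows that the measure vanishes on all rectangles.

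It follows that $U$ and $\tilde U$ have the same joint law. They satisfy the same quadratic identity, so by Lemma 2 the maps are similar. The same lemma expresses the robot's barycentric coordinates as the same function of $U$ in both scenes. This proves the theorem. Applying product injectivity to the readings at several stops proves the statement about motion. ∎

### A.7 Proofs of the Lower Bounds

A *sign with signal $f$* is a $\pm1$ variable with mean $f/\kappa$. We fix $\kappa$ large enough that all means below lie in $[-\frac12,\frac12]$.

**Part (a).** Fix any admissible $\mu$. The first scene uses signs with signals $s_n$, and the second uses signals $\tilde s_n+\eta$. Here $\eta=-\mathbb E_\mu\tilde Q(s)$, where $\tilde Q$ is the polynomial (8) for $\tilde m$. So $\eta\to0$ as $\tilde m\to m$.

The law of two looks is determined by the expectations of polynomials of degree at most two in each signal. Consider $P(v)=\tilde Q(v-\eta\mathbf 1)=\tilde Q(v)+\eta$. It has mean zero in the first scene and vanishes identically in the second. Its $v_1^2$ coefficient is nonzero, so it remains to match the monomials other than $v_1^2$.

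Evaluated at $s(x)$, these monomials are linearly independent. Indeed, a vanishing combination is divisible by $Q$. The diagonal of $G^+$ is positive, so $Q$ has degree two in every variable. The combination must then be a constant multiple of $Q$, and it is zero because it lacks $v_1^2$.

Let $e_\alpha$ be the same monomials evaluated at $\tilde s+\eta\mathbf 1$. As $\tilde m\to m$, their Gram matrix in $L^2(\mu)$ tends to an invertible matrix, and the mismatch in their means tends to zero. So $d\tilde\mu=(1+\sum_\alpha\xi_\alpha e_\alpha)\,d\mu$ matches all the means, for small coefficients $\xi_\alpha$. It has mass one because the constant monomial is included. This gives the second scene. ∎

**Moment matching.** For the other parts we need a distribution $\mu$ with the following property:

> (M) For each bounded $F$ there is a polynomial $g$ such that $F-g(s_1)$ is orthogonal in $L^2(\mu)$ to all polynomials in $x$ of degree at most $4N$.

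Let $\pi_1,\dots,\pi_q$ be a basis of those polynomials. It suffices that the matrix $\big(\int\pi_is_1^j\,d\mu\big)_{1\le i\le q,\ 0\le j<q}$ be invertible.

Choose $q$ generic points of $\Omega$, so that the evaluation matrix of the $\pi_i$ is invertible and the values of $s_1$ are distinct. For the uniform distribution on these points, our matrix is a multiple of the evaluation matrix times a Vandermonde matrix. It stays invertible when we smooth the points slightly and mix in a little of the uniform distribution on $\Omega$. The same construction gives (M) for two positions of the first landmark at once.

In both remaining parts, landmark $n\ge2$ reports a sign with signal $s_n$. The first landmark has two signals $(f_1,f_2)$. It reports a uniformly random index $i\in\{1,2\}$ and a sign with signal $f_i$.

**Part (b).** By (M), choose $g$ and $\tilde g$ such that $\tilde s_1-g(s_1)$ and $s_1-\tilde g(\tilde s_1)$ are orthogonal to polynomials of degree at most $4N$. Give the two scenes the signals

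$$(s_1,\ g(s_1))\qquad\text{and}\qquad(\tilde g(\tilde s_1),\ \tilde s_1).$$

Both sensors are simple. Each outcome probability for one look is the integral of an affine function of one $f_i$ times a polynomial of degree at most $2N-2$. These probabilities therefore agree. ∎

**Part (c).** Put $\tilde m_1=m_1+\varepsilon(m_1-m_2)$. Then $\tilde s_1=s_1+\varepsilon\ell+O(\varepsilon^2)$ for an affine function $\ell$. Choose $g$ by (M) with $F=\ell$, and give the two scenes the signals

$$(s_1,\ s_1+\varepsilon g(s_1))\qquad\text{and}\qquad(\tilde s_1-\varepsilon g(\tilde s_1),\ \tilde s_1).$$

With indicator features, both scenes are $W$-calibrable for a $W$ independent of small $\varepsilon$.

All four signals equal $s_1+O(\varepsilon)$, and corresponding signals differ by $\varepsilon(\ell-g(s_1))+O(\varepsilon^2)$. For each outcome of two looks, the first-order difference in probability is thus the integral of $\ell-g(s_1)$ against a polynomial of degree at most $4N$. This integral is zero.

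The outcome probabilities therefore differ by $O(\varepsilon^2)$. They are also bounded below, so the Kullback–Leibler divergence is $O(\varepsilon^4)$ per stop. Take $\varepsilon=c_0T^{-1/4}$ with $c_0$ small. By Pinsker's inequality, the laws of $T$ stops are within $1/3$ in total variation. Every test then errs with probability at least $1/3$ in one of the scenes.

Finally, the similarity invariant $|m_1-m_2|/|m_3-m_2|$ differs between the maps by the factor $1+\varepsilon$. For a small constant $c_1$, no estimate has map error less than $c_1\varepsilon$ for both. An estimator that achieved this error with probability greater than $2/3$ in each scene would give a better test, which is impossible. ∎
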